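\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\stge}{\ge_{\mathrm{st}}}
\newcommand{\Slow}{\underline{S}}
\newcommand{\Supp}{\overline{S}}

\title{Lower bounds for the spread of increasing functions\\
of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrary increasing function of independent real random variables is
added to their sum. It is shown that the distance between any two quantiles
of the result is at least that for the sum, provided the largest term of the
sum is deleted in the upper quantile and the smallest term in the lower one.
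No symmetry, unimodality or moment condition is needed. If every term lies in
an interval of length $h$, the loss is at most $h$, whatever the number of
terms, and this is optimal. For symmetric variables, the tail bound of
Mattner (2006) is extended to such nonlinear statistics and, up to one term,
to arbitrary symmetric comparison laws. The proofs rest on an inequality for
four functions on a product space. It contains a theorem of Erd\H{o}s (1945)
on set systems and the ball case of Harper's (1966) isoperimetric theorem,
and yields both for arbitrary weights, up to the largest weight.
\end{abstract}

{\renewcommand{\thefootnote}{}
\footnotetext{{\em 2020 Mathematics Subject Classification:}
60E15, 60G50, 05D05.}
\footnotetext{{\em Keywords and phrases:} concentration function,
dispersive order, isoperimetry, Littlewood--Offord problem,
Sperner theory, trimmed sum.}}

\section{Introduction}

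Let $X_1,\ldots,X_n$ be independent real-valued random variables with sum
$S$. Suppose for the moment that they are symmetric and that $|X_i|$ is
stochastically larger than $|Y_i|$, where $Y_1,\ldots,Y_n$ are independent
and symmetric with sum $T$. For $Y_i$ with values in $\{-h,0,h\}$, where
$h>0$, Mattner (2006, Corollary 2.6) sharpened a result of Nagaev (2001) to
\begin{equation}\label{Mattner}
 \P(|S|>t)\ \ge\ \P(|T|>mh)+\tfrac12\P(|T|=mh)
 \qquad (t\ge0,\ m=\lfloor t/h\rfloor+1).
\end{equation}
This bound sees every term on the single scale $h$, since it goes back to
counting subsets by their cardinality. For general $Y_i$, the tails of $S$
dominate those of $T$ if all terms are unimodal (Birnbaum, 1948), and
otherwise do so up to a factor $\frac12$ (Pruss, 1997).

We show here that a comparison without any constant factor is available for
arbitrary independent terms and for nonlinear statistics, at the price of a
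single term of the sum. So let us drop the symmetry assumption and consider
\[
 V\ =\ S+e(X_1,\ldots,X_n),
\]
where $e$ is measurable and increasing in each variable. Examples are the
sums $\sum a_iX_i+a_0$ with $a_1,\ldots,a_n\ge1$, the maximum or any other
order statistic of finitely many such sums, and each ordered eigenvalue of
$A_0+\sum X_iA_i$ for real symmetric matrices with $A_1,\ldots,A_n\ge I$.
Writing $q_U(u):=\inf\{t:\P(U\le t)\ge u\}$ for the quantiles of a random
variable $U$, our main result, Theorem \ref{main}, gives
\begin{equation}\label{trimmed}
 q_V(v)-q_V(u)\ \ge\ q_{S-\max_i X_i}(v)-q_{S-\min_i X_i}(u)
 \qquad(0<u\le v<1).
\end{equation}
Nothing is assumed here about the laws of the $X_i$. If each $X_i$ takes its
values in some interval of length $h>0$, then
\begin{equation}\label{bounded}
 q_V(v)-q_V(u)\ \ge\ q_S(v)-q_S(u)-h \qquad(0<u\le v<1).
\end{equation}
The case $u=\frac12$ is a reverse bounded differences inequality,
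\[
 \P\big(V>q_V(\tfrac12)+t\big)\ \ge\ \P\big(S>q_S(\tfrac12)+t+h\big)
 \qquad(t\ge0),
\]
which carries lower bounds for deviations of sums from their median,
however far out in the tail, over to $V$. Under the same assumption we also
obtain
\begin{equation}\label{conc}
 \P(t\le V\le t+r)\ \le\ \sup_{s\in\R}\P(s<S\le s+r+h)
 \qquad(t\in\R,\ r\ge0).
\end{equation}
Since $e=0$ is allowed, these bounds are optimal up to one term for every
choice of the laws of the $X_i$. The loss in \eqref{bounded} does not grow
with $n$, and it cannot be reduced to $\theta h$ with $\theta<1$.

Section \ref{four} proves the inequality for four functions on which
everything else rests. Choosing two of the functions as indicators of
half-spaces gives a weighted form of a theorem of Erd\H{o}s (1945), and
with it \eqref{conc}. Choosing the other two in this way gives a weighted
form of Harper's (1966) theorem. Section \ref{comp} contains the comparison
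of quantiles, its consequences for the dispersive order, and the extension
of \eqref{Mattner}. Earlier work is discussed in Section \ref{hist}.

\section{A four functions inequality}\label{four}

Let $\Omega=\Omega_1\times\cdots\times\Omega_n$ with Borel sets
$\Omega_i\subset\R$, ordered coordinatewise, and let
$\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a product probability measure on
$\Omega$. For $n=0$ the space $\Omega$ is a single point. The words
increasing and decreasing are meant in the weak sense, and
$\R_+:=[0,\infty[$. For $K\subset\R_+^n$ we let $K^+$ consist of the points
of $K$ and of all points obtained from them by increasing one coordinate by
an arbitrary amount.

\begin{lemma}\label{step}
Let $\nu$ be a probability measure on a Borel set $J\subset\R$, let
$\alpha,\beta,\gamma,\delta:J\to[0,1]$ be measurable with $\alpha$
decreasing, and let $R:[0,1]\to[0,1]$ be concave and increasing. Assume for
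all $s,t\in J$ that
\begin{itemize}
\item[\rm(i)] $\delta(s)\le R(\gamma(s))$,
\item[\rm(ii)] $R(\alpha(s))\le\beta(s)$ if $\alpha(s)>0$,
\item[\rm(iii)] $\delta(t)\le\beta(t)$ if $s\le t$ and
 $\gamma(s)<\alpha(s)$.
\end{itemize}
Then $\int\gamma\dd\nu<\int\alpha\dd\nu$ implies
$\int\delta\dd\nu\le\int\beta\dd\nu$.
\end{lemma}

\begin{proof}
The set $P:=\{s\in J:\gamma(s)<\alpha(s)\}$ is not empty, and so
$p:=\sup_P\alpha\in\,]0,1]$. Let $\lambda\in[0,\infty[$ be the left
derivative of $R$ at $p$. The chords of $R$ have slope at least $\lambda$
within $[0,p]$ and at most $\lambda$ within $[p,1]$. We claim that
\begin{equation}\label{line}
 \delta(t)-\beta(t)\ \le\ \lambda\,\big(\gamma(t)-\alpha(t)\big)
 \qquad(t\in J).
\end{equation}
If $t\in P$, then $\gamma(t)<\alpha(t)\le p$. If $t$ is smaller than every
point of $P$, then $p\le\alpha(t)\le\gamma(t)$. In both cases $\alpha(t)>0$,
and (i) and (ii) give
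\[
 \delta(t)-\beta(t)\ \le\ R(\gamma(t))-R(\alpha(t))
 \ \le\ \lambda\,\big(\gamma(t)-\alpha(t)\big).
\]
For every other $t$ the left side of \eqref{line} is nonpositive by (iii),
while the right side is nonnegative. Now integrate \eqref{line}.
\end{proof}

\begin{theorem}[four functions inequality]\label{core}
Let $n\in\N_0$ and $0\in K\subset\R_+^n$. Let $a,b,c,d:\Omega\to[0,1]$ be
measurable with $a$ decreasing, and assume for all $x,y\in\Omega$ with
$x\le y$ that
\begin{align}
 y-x\in K,\ a(x)>0\quad&\Rightarrow\quad b(y)=1,\label{H1}\\
 y-x\in K^+\quad&\Rightarrow\quad a(x)\le b(y),\label{H2}\\
 y-x\notin K\quad&\Rightarrow\quad d(y)\le c(x).\label{H3}
\end{align}
If $\int a\dd\mu>0$ and $\int c\dd\mu\le\int a\dd\mu$, then
$\int d\dd\mu\le\int b\dd\mu$.
\end{theorem}

\noindent{\bf Remark.} If $a$ is an indicator, then \eqref{H1} follows from
\eqref{H2}.

\begin{proof}
We use induction on $n$. For $n=0$ we have $a>0$, and hence $b=1$ by
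\eqref{H1}.

Let $n\ge1$. Condition \eqref{H3} persists if $c$ and $d$ are multiplied by
$\theta\in\,]0,1[$. Letting $\theta\to1$ afterwards, we may therefore assume
$\int c\dd\mu<\int a\dd\mu$. Let $(\Omega',\mu')$ be the product of the first
$n-1$ factors. For $s\in\Omega_n$ let $a_s:=a(\cdot,s)$, define
$b_s,c_s,d_s$ likewise, and let $\alpha(s),\beta(s),\gamma(s),\delta(s)$ be
the $\mu'$-integrals of $a_s,b_s,c_s,d_s$. Then $\alpha$ is decreasing. For
$z\ge0$ put
\[
 K_z\ :=\ \{w\in\R_+^{n-1}:(w,z)\in K\},
\]
so that $(K_z)^+\times\{z\}\subset K^+$. Hence, for $s\le t$ in $\Omega_n$,
\begin{equation}\label{sections}
 a_s,b_t,c_s,d_t\ \text{ satisfy \eqref{H1}--\eqref{H3} on $\Omega'$
 with $K_{t-s}$ in place of $K$.}
\end{equation}
By Fubini's theorem it suffices to verify the assumptions of Lemma
\ref{step} for $\nu=\mu_n$.

Let $\mathcal C$ be the set of all pairs of measurable functions
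$\tilde c,\tilde d:\Omega'\to[0,1]$ satisfying \eqref{H3} with $K_0$ in place
of $K$, and put
\[
 R(p)\ :=\ \sup\Big\{\int\tilde d\dd\mu'\,:\,(\tilde c,\tilde d)\in\mathcal C,\
 \int\tilde c\dd\mu'\le p\Big\}\qquad(p\in[0,1]).
\]
The set $\mathcal C$ is convex and contains $(0,0)$. So $R$ is a concave and
increasing function with values in $[0,1]$. By \eqref{sections} with $s=t$ we
have $(c_s,d_s)\in\mathcal C$, which gives (i). As $0\in K_0$, the induction
hypothesis applies to $a_s,b_s,\tilde c,\tilde d$ for every
$(\tilde c,\tilde d)\in\mathcal C$, which gives (ii).

For (iii), let $s\le t$ and $\gamma(s)<\alpha(s)$. If $0\in K_{t-s}$, then
$\delta(t)\le\beta(t)$ by \eqref{sections} and the induction hypothesis.
Otherwise the vector $(0,\ldots,0,t-s)$ does not belong to $K$. It does
belong to $K^+$, since $0\in K$. Thus \eqref{H3} and \eqref{H2} give
$d_t\le c_s$ and $a_s\le b_t$ pointwise, and so
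$\delta(t)\le\gamma(s)<\alpha(s)\le\beta(t)$.
\end{proof}

From now on $n\ge1$, the vector $X=(X_1,\ldots,X_n)$ has law $\mu$, and
\[
 \Sigma x:=\sum_{i=1}^n x_i,\qquad S:=\Sigma X,\qquad
 \Slow:=S-\max_iX_i,\qquad \Supp:=S-\min_iX_i .
\]
We use Theorem \ref{core} with $K=\Delta_r:=\{z\in\R_+^n:\Sigma z\le r\}$,
where $r\ge0$. Then
\begin{equation}\label{free}
 y-x\in\Delta_r^+\quad\Rightarrow\quad
 \sum_{i\ne k}(y_i-x_i)\le r\ \text{ for some }k.
\end{equation}
The numbers $\Sigma x-\min_ix_i$ and $\Sigma x-\max_ix_i$ are the largest and
the smallest of the $n$ sums $\sum_{i\ne k}x_i$. So they increase with $x$,
and \eqref{free} yields
\begin{equation}\label{freetrim}
 y-x\in\Delta_r^+\quad\Rightarrow\quad
 \Sigma y-\max_iy_i\ \le\ \Sigma x-\min_ix_i+r .
\end{equation}
We write $Q(U,\ell):=\sup_s\P(s<U\le s+\ell)$ for $\ell>0$. Moving the
interval slightly to the left shows that also
$\P(s\le U<s+\ell)\le Q(U,\ell)$.

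\begin{corollary}[Erd\H{o}s' (1945) Theorem 4 with weights]\label{Erdos}
For $r\ge0$ let $M(r)$ be the supremum of $\mu(A)$ over all measurable
$A\subset\Omega$ with
\begin{equation}\label{thin}
 x,y\in A,\ x\le y\quad\Rightarrow\quad\Sigma(y-x)\le r .
\end{equation}
\begin{itemize}
\item[\rm(a)] We always have
\[
 \sup_s\P(s\le S\le s+r)\ \le\ M(r)\ \le\
 \sup_s\P(s\le\Supp,\ \Slow\le s+r).
\]
\item[\rm(b)] If every $\Omega_i$ has diameter at most $h$, where $h>0$, then
$M(r)\le Q(S,r+h)$. Equality holds if $\Omega=\{0,h\}^n$ and $r\in h\N_0$.
\item[\rm(c)] If $r>0$ and $\Omega_i=\{0,w_i\}$ with arbitrary $w_i>0$, then
$S_r:=\sum_i\min\{X_i,r\}$ satisfies
$Q(S_r,r)\le M(r)\le 2\,Q(S_r,r)$.
\end{itemize}
\end{corollary}

\begin{proof}
The sets $\{s\le\Sigma x\le s+r\}$ satisfy \eqref{thin}, which gives the
lower bound in (a). For the upper bounds in (a) and (b), let $A$ satisfy
\eqref{thin}. We may assume that $\mu(A)>0$ and, by inner regularity, that
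$A$ is compact. Then $D:=\Omega\cap(A-\R_+^n)$ is measurable. Put
$d:=\one_D$ and $c:=\one_{D\setminus A}$. If $x\le y\le y'\in A$ and
$\Sigma(y-x)>r$, then $x\in D\setminus A$ by \eqref{thin}. So \eqref{H3}
holds for $K=\Delta_r$. Since $\mu(A)=\int d\dd\mu-\int c\dd\mu$, it suffices
to bound $\int d\dd\mu-p$ for every $p$ with $\int c\dd\mu<p<1$.

(a) Let $s:=q_{\Supp}(p)$, so that $\P(\Supp<s)\le p\le\P(\Supp\le s)$. By
\eqref{freetrim}, Theorem \ref{core} applies with the indicators $a$ of
$\{\Sigma x-\min_ix_i\le s\}$ and $b$ of $\{\Sigma x-\max_ix_i\le s+r\}$. As
$\Slow\le\Supp$, we get
\[
 \int d\dd\mu-p\ \le\ \P(\Slow\le s+r)-\P(\Supp<s)
 \ =\ \P(s\le\Supp,\ \Slow\le s+r).
\]

(b) Choose $s\in\R$ and $\theta\in[0,1]$ with $\P(S<s)+\theta\,\P(S=s)=p$.
Let $a(x):=\one\{\Sigma x<s\}+\theta\,\one\{\Sigma x=s\}$, and define $b$ in
the same way with $s+r+h$ in place of $s$. Then \eqref{H1} holds since $h>0$,
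and \eqref{H2} holds since \eqref{free} gives $\Sigma(y-x)\le r+h$. Hence
\[
 \int d\dd\mu-p\ \le\
 (1-\theta)\,\P(s\le S<s+r+h)+\theta\,\P(s<S\le s+r+h)\ \le\ Q(S,r+h).
\]
In the stated lattice case this bound equals the lower bound in (a).

(c) The map $x\mapsto(\min\{x_i,r\})_{i\le n}$ is an order isomorphism from
$\Omega$ onto a product of sets of diameter at most $r$, and it preserves
\eqref{thin}. So (b) gives $M(r)\le Q(S_r,2r)\le2\,Q(S_r,r)$. Conversely, let
$x\le y$ both belong to $\{s<\sum_i\min\{x_i,r\}\le s+r\}$. Then the sum of
$\min\{w_i,r\}$ over the $i$ with $x_i\neq y_i$ is less than $r$. Hence all
these $w_i$ are less than $r$, and $\Sigma(y-x)<r$. So this set satisfies
\eqref{thin}.
\end{proof}

\noindent{\bf Remark.} For increasing $e$ the set
$\{t\le\Sigma x+e(x)\le t+r\}$ satisfies \eqref{thin}, so (b) proves
\eqref{conc}. If in (b) the sum $S$ has variance $\sigma^2>0$, then the
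Berry--Esseen theorem with the constant of Shevtsova (2010) bounds the error
in the normal approximation to its distribution function by
$0.56\,h/\sigma$, and we get
\[
 M(r)\ \le\ \frac{r+4h}{\sigma\sqrt{2\pi}} .
\]

\begin{corollary}[Harper's (1966) theorem with weights]\label{Harper}
Let $X_i$ be uniform on $\Omega_i=\{0,w_i\}$ with $0<w_i\le h$. Let
$\emptyset\ne A\subset\Omega$, and let $A_r$ be the set of points of $\Omega$
at $\ell_1$-distance at most $r$ from $A$. Then, for $s\in\R$ and $r\ge0$,
\[
 \mu(A)\ge\P(S<s)\quad\Rightarrow\quad\mu(A_{r+h})\ge\P(S\le s+r).
\]
\end{corollary}

\begin{proof}
Start with the $\ell_1$-distance from $A$. For $k=1,\ldots,n$ in turn,
rearrange the two values of this function increasingly on each edge of
$\Omega$ in direction $k$. This preserves the law of the function. It also
preserves the bound $w_j$ for its differences in each direction $j$, and
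monotonicity in the directions already treated, because for $j\ne k$ these
properties pass to the minimum and the maximum of two functions. By
\eqref{free}, the resulting increasing function $f$ satisfies
$f(y)\le f(x)+r+h$ if $y-x\in\Delta_r^+$. Now apply Theorem \ref{core} to the
indicators $a,b,c,d$ of $\{f\le0\}$, $\{f\le r+h\}$, $\{\Sigma x<s\}$ and
$\{\Sigma x\le s+r\}$.
\end{proof}

For $w_1=\cdots=w_n=h=1$ and integers $r,s$, Corollary \ref{Harper} says
exactly that a Hamming ball has the smallest neighbourhoods among all sets of
at least its size.

\section{Comparison theorems}\label{comp}

We keep the notation of Section \ref{four}, and allow some additional
randomness in the statistic $V$ of the introduction. We call $V$ an
{\em increasing perturbation} of $S$ if $V$ is almost surely finite and
\[
 V\ =\ S+e(X,Z),
\]
where $Z$ is independent of $X$, and where $e$ is a measurable
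$[-\infty,\infty]$-valued function with $e(\cdot,z)$ increasing on $\Omega$
for every $z$. The statistic with which $V$ is compared may be nonlinear too.
We call $f:\Omega\to\R$ {\em flat} if
\[
 0\ \le\ f(y)-f(x)\ \le\ \Sigma(y-x)\qquad(x,y\in\Omega,\ x\le y).
\]
Flat functions are Lipschitz and hence measurable. Inequality \eqref{trimmed}
is the case $f_k(x)=\sum_{i\ne k}x_i$ of part (a) below, and \eqref{bounded}
is the case $f(x)=\Sigma x$ of part (b).

\begin{theorem}\label{main}
Let $X_1,\ldots,X_n$ be independent real-valued random variables, let $V$ be
an increasing perturbation of their sum, and let $0<u\le v<1$.
\begin{itemize}
\item[\rm(a)] Let $f_1,\ldots,f_n$ be flat with $f_k$ not depending on the
$k$th coordinate, and put $\underline U:=\min_kf_k(X)$ and
$\overline U:=\max_kf_k(X)$. Then
\[
 q_V(v)-q_V(u)\ \ge\ q_{\underline U}(v)-q_{\overline U}(u).
\]
\item[\rm(b)] Let $f$ be flat, let $f$ change by at most $h$ if a single
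coordinate is changed within $\Omega$, and put $U:=f(X)$. Then
\[
 q_V(v)-q_V(u)\ \ge\ q_U(v)-q_U(u)-h.
\]
\end{itemize}
\end{theorem}

\noindent{\bf Examples.} Let $n=2k$ and $0<\varepsilon<1$. Let
$X_1,\ldots,X_{n-1}$ be uniform on $\{0,1\}$, let $X_n$ be uniform on
$\{0,\varepsilon\}$, and put $V:=X_1+\cdots+X_{n-1}+X_n/\varepsilon$. For
$u<\frac12<v$ close enough to $\frac12$ we have
\[
 q_V(u)=q_V(v)=k,\qquad q_S(u)=k-1+\varepsilon,\qquad q_S(v)=k.
\]
So the loss $h=1$ in \eqref{bounded} and in (b) is best possible for every
even $n$, even for linear $V$.

Monotonicity is needed on both sides. The parity function on $\{0,1\}^n$
changes by $1$ along every edge, but takes only two values. Next, let $n\ge2$
and $\P(X_i=1)=1-\P(X_i=0)=1/(2n)$. For $V=S$, $U=-S$, $u=(2n)^{-n}$ and
$v=\frac12$, the quantile differences in (b) are $0$ for $V$ and $n$ for $U$.

\begin{proof}[Proof of Theorem \ref{main}]
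Let $t:=q_V(u)$, $r:=q_V(v)-q_V(u)$ and $K:=\Delta_r$. The random variables
$V^x:=\Sigma x+e(x,Z)$ satisfy
\begin{equation}\label{steep}
 V^y\ \ge\ V^x+\Sigma(y-x)\qquad(x\le y).
\end{equation}
Hence $c(x):=\P(V^x<t)$ and $d(x):=\P(V^x\le t+r)$ satisfy \eqref{H3}, and
\[
 \int c\dd\mu=\P(V<t)\le u,\qquad \int d\dd\mu=\P(V\le t+r)\ge v.
\]
Given $x,y\in\Omega$ with $y-x\in K^+$, choose $k$ as in \eqref{free}, and
let $y'$ be $y$ with its $k$th coordinate replaced by $x_k$. Then
$y'\in\Omega$, $x\le y'$ and $\Sigma(y'-x)\le r$.

(a) Let $s:=q_{\overline U}(u)$, and let $a$ and $b$ be the indicators of
$\{\max_jf_j\le s\}$ and $\{\min_jf_j\le s+r\}$. Then $a$ is decreasing,
$\int a\dd\mu\ge u>0$, and \eqref{H2} holds since
$f_k(y)=f_k(y')\le f_k(x)+r$. Theorem \ref{core} gives
$\P(\underline U\le s+r)\ge v$, that is, $q_{\underline U}(v)\le s+r$.

(b) Let $s:=q_U(u)$, and argue in the same way with the indicators of
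$\{f\le s\}$ and $\{f\le s+r+h\}$, using $f(y)\le f(y')+h\le f(x)+r+h$.
\end{proof}

\noindent{\bf Remark.} Consider a triangular array with independent entries
in each row, such that the row sums converge in law to the standard normal
distribution $\Phi$ and $\max_i|X_{n,i}|\to0$ in probability. Then both
trimmed sums in \eqref{trimmed} have the same limit. So arbitrary increasing
perturbations $V_n$ of the row sums satisfy
\[
 \liminf_{n\to\infty}\big(q_{V_n}(v)-q_{V_n}(u)\big)\ \ge\
 \Phi^{-1}(v)-\Phi^{-1}(u)\qquad(0<u\le v<1).
\]

A random variable $V$ is called {\em more dispersed} than $U$ if $q_V-q_U$ is
increasing. The next result shows that this order survives summation up to
one term. For bounded terms it also identifies, up to $h/2$, all laws which
an increasing perturbation can have.

\begin{corollary}\label{disp}
Let $X_1,\ldots,X_n$ be independent and real-valued with sum $S$.
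\begin{itemize}
\item[\rm(a)] If $X'_1,\ldots,X'_n$ are independent and each $X'_i$ is more
dispersed than $X_i$, then \eqref{trimmed} holds for $V=\sum_iX'_i$.
\item[\rm(b)] Let each $X_i$ take its values in an interval of length $h$.
For every increasing perturbation $V$ of $S$ there is an increasing function
$\varphi:\,]0,1[\,\to\R$ with $|q_V-q_S-\varphi|\le h/2$. Conversely, for
every increasing $\varphi:\,]0,1[\,\to\R$ there is an increasing perturbation
$V$ of $S$ with $q_V=q_S+\varphi$ almost everywhere.
\end{itemize}
\end{corollary}

\begin{proof}
For a real random variable $Y$ and $z\in\,]0,1[$, the function
$F_Y(y,z):=\P(Y<y)+z\,\P(Y=y)$ increases with $y$. If $Z$ is uniform on
$]0,1[$ and independent of $Y$, then $W:=F_Y(Y,Z)$ is uniform on $]0,1[$ and
$Y=q_Y(W)$ almost surely; see R\"uschendorf (2009).

(a) Put $\varphi_i:=q_{X'_i}-q_{X_i}$, and take
$\Omega_i:=\{y:0<F_{X_i}(y,\frac12)<1\}$, which carries the law of $X_i$.
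With independent uniform $Z_i$, the sum $\sum_iX'_i$ has the law of the
increasing perturbation $S+\sum_i\varphi_i(F_{X_i}(X_i,Z_i))$.

(b) By \eqref{bounded}, the function
$\varphi(v):=\sup_{u\le v}(q_V(u)-q_S(u))-h/2$ has the required properties.
For the converse, extend $\varphi$ to $[0,1]$ by its limits, and put
$W:=F_S(S,Z)$ and $V:=S+\varphi(W)$. Then $V=(q_S+\varphi)(W)$ almost surely.
\end{proof}

For symmetric terms, the dispersive order of the terms can be weakened to the
stochastic order $\stge$ of their absolute values, if one only asks for
two-sided tails.

\begin{theorem}\label{sym}
Let $X_1,\ldots,X_n$ be independent and symmetric real-valued random
variables with sum $S$, and likewise $Y_1,\ldots,Y_n$ with sum $T$. Assume
$|X_i|\stge|Y_i|$ for every $i$. Let $V$ be an increasing perturbation of
$S$, with $\Omega=\R^n$, and let $\kappa\in\R$ and $t\ge0$.
\begin{itemize}
\item[\rm(a)] We have
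\[
 \P(|V-\kappa|>t)\ \ge\ 2\,\P\big(T-\max_iY_i>t\big)
 \ \ge\ \P\big(|T|>t+\max_i|Y_i|\big).
\]
\item[\rm(b)] {\rm(Mattner (2006) generalized)} If $h>0$ and the $Y_i$ take
their values in $\{-h,0,h\}$, then, with $m:=\lfloor t/h\rfloor+1$,
\[
 \P(|V-\kappa|>t)\ \ge\ \P(|T|>mh)+\tfrac12\P(|T|=mh).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The second inequality in (a) is clear by symmetry. For the rest we may assume
$X_i=\varepsilon_i\xi_i$ and $Y_i=\varepsilon_i\eta_i$, where
$\xi_i\ge\eta_i\ge0$ and the $\varepsilon_i$ are independent random signs,
independent of $(\xi,\eta,Z)$. By conditioning, we may take $\xi$ and $\eta$
to be constant. We shall apply Theorem \ref{core} with $K=\Delta_{2t}$ to the
law $\nu$ of $(Y_1,\ldots,Y_n)$ on $\prod_i\{-\eta_i,\eta_i\}$.

For $y$ in this product, let $X^y$ have the coordinates $\xi_iy_i/\eta_i$ if
$\eta_i>0$, and $\varepsilon_i\xi_i$ if $\eta_i=0$. For $x\le y$ we have
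$X^y-X^x\ge y-x$. So $V^y:=\Sigma X^y+e(X^y,Z)-\kappa$ satisfies
\eqref{steep}, and \eqref{H3} holds for each of the two pairs
\[
 \big(\P(V^y<-t),\ \P(V^y\le t)\big)\qquad\text{and}\qquad
 \big(\P(-V^{-y}<-t),\ \P(-V^{-y}\le t)\big)
\]
of functions of $y$. Hence it holds for their average $(c,d)$, for which
\[
 \int c\dd\nu=\rho,\qquad\int d\dd\nu=1-\rho,\qquad
 \rho:=\tfrac12\P(|V-\kappa|>t).
\]
Let $\tau$ be half the claimed lower bound. It suffices to find $a,b$ as in
Theorem \ref{core} with $\int a\dd\nu=\tau$ and $\int b\dd\nu=1-\tau$, for
then $\rho<\tau$ would imply $1-\rho\le1-\tau$, a contradiction.

(a) By \eqref{freetrim} and the symmetry of $\nu$, we can take the indicators
of $\{\Sigma x-\min_ix_i<-t\}$ and $\{\Sigma x-\max_ix_i\le t\}$.

(b) Take
\[
 a(x):=\one\{\Sigma x<-mh\}+\tfrac12\one\{\Sigma x=-mh\},\qquad
 b(x):=\one\{\Sigma x<mh\}+\tfrac12\one\{\Sigma x=mh\}.
\]
For $x\le y$ every coordinate of $y-x$ is $0$ or $2h$, and $t<mh$. So
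$y-x\in K$ implies $\Sigma(y-x)\le2(m-1)h$, and by \eqref{free},
$y-x\in K^+$ implies $\Sigma(y-x)\le2mh$. This gives \eqref{H1} and
\eqref{H2}.
\end{proof}

\section{Historical notes}\label{hist}

Corollary \ref{Erdos}(b) for the uniform measure on $\{0,1\}^n$ is due to
Erd\H{o}s (1945), the case $r=0$ being Sperner's theorem. For other product
measures on $\{0,1\}^n$ it follows from the product theorem of Hsieh \&
Kleitman (1973) and Harper (1974); see also Yehuda \& Yehudayoff (2025) for
$r=0$. Engel (1997) presents this theory, together with limit theorems for
antichains in products of partial orders. Aizenman, Germinet, Klein \& Warzel
(2009) used antichains to obtain concentration function bounds of order
$n^{-1/2}$ for monotone functions of independent variables.

The product theorem just mentioned assumes log-concavity, as does its
probabilistic relative, the monotonicity theorem of Efron (1965). In the proof
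of Theorem \ref{core} this assumption is replaced by the concavity of $R$,
which comes for free because \eqref{H3} is a convex condition. We are not
aware of an earlier bound such as \eqref{trimmed}, \eqref{bounded} or
\eqref{conc} for general $e$ and arbitrary laws or unequal weights.

The induction over sections was suggested by Kleitman's (1970) proof as
presented in Mattner (2006). The results of Kleitman (1970), Kanter (1976) and
Mattner (2006) for normed spaces are not contained in ours, which concern
real-valued statistics only. Conditions \eqref{H1} and \eqref{H2} are modelled
on the boundary of a fractional set system, introduced by Bollob\'as \& Leader
(1991) to extend Harper's (1966) theorem to decreasing sets in the biased
cube. For general product spaces, isoperimetry has been determined on the
logarithmic scale; see Alon, Boppana \& Spencer (1998) and Yu (2022). Nakajima
(2019) expressed discrete isoperimetric inequalities by an order relation with
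an additive error, of the type occurring in Theorem \ref{main}(b).

The closest forerunner of the shift by one term seems to be Lemma 1.13 of
Keller \& Klein (2019). For terms confined to intervals of length $h$, and
rewritten for $G(s):=\P(S<s)$, it states that
\[
 G(s)\,G(s'+r)\ \le\ G(s')\,G(s+r+h)\qquad(s\le s',\ r\ge0).
\]
For $G(s)>0$ this is the case of Theorem \ref{core} where $a$ and $b$ are the
indicators of $\{\Sigma x<s\}$ and $\{\Sigma x<s+r+h\}$, and where $c$ and $d$
are $G(s)/G(s')$ times the indicators of $\{\Sigma x<s'\}$ and
$\{\Sigma x<s'+r\}$.

Spread was compared through quantile differences by Bickel \& Lehmann (1979).
Lewis \& Thompson (1981) showed that the densities whose convolution preserves
this order are the log-concave ones. So some correction, as in Corollary
\ref{disp}(a), is unavoidable in general.

\section*{References}
{\footnotesize
\begin{description}
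\item[\sc Aizenman, M., Germinet, F., Klein, A. \& Warzel, S. (2009).]
On Bernoulli decompositions for random variables, concentration bounds, and
spectral localization. {\it Probab.\ Theory Related Fields} {\bf 143},
219--238.

\item[\sc Alon, N., Boppana, R. \& Spencer, J. (1998).]
An asymptotic isoperimetric inequality.
{\it Geom.\ Funct.\ Anal.} {\bf 8}, 411--436.

\item[\sc Bickel, P.J. \& Lehmann, E.L. (1979).]
Descriptive statistics for nonparametric models. IV. Spread. In
{\it Contributions to Statistics}, Reidel, Dordrecht, 33--40.

\item[\sc Birnbaum, Z.W. (1948).]
On random variables with comparable peakedness.
{\it Ann.\ Math.\ Statist.} {\bf 19}, 76--81.

\item[\sc Bollob\'as, B. \& Leader, I. (1991).]
Isoperimetric inequalities and fractional set systems.
{\it J.\ Combin.\ Theory Ser.\ A} {\bf 56}, 63--74.

\item[\sc Efron, B. (1965).]
Increasing properties of P\'olya frequency functions.
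{\it Ann.\ Math.\ Statist.} {\bf 36}, 272--279.

\item[\sc Engel, K. (1997).]
{\it Sperner Theory.} Cambridge University Press.

\item[\sc Erd\H{o}s, P. (1945).]
On a lemma of Littlewood and Offord.
{\it Bull.\ Amer.\ Math.\ Soc.} {\bf 51}, 898--902.

\item[\sc Harper, L.H. (1966).]
Optimal numberings and isoperimetric problems on graphs.
{\it J.\ Combin.\ Theory} {\bf 1}, 385--393.

\item[\sc Harper, L.H. (1974).]
The morphology of partially ordered sets.
{\it J.\ Combin.\ Theory Ser.\ A} {\bf 17}, 44--58.

\item[\sc Hsieh, W.N. \& Kleitman, D.J. (1973).]
Normalized matching in direct products of partial orders.
{\it Studies in Appl.\ Math.} {\bf 52}, 285--289.

\item[\sc Kanter, M. (1976).]
Probability inequalities for convex sets and multidimensional concentration
functions. {\it J.\ Multivariate Anal.} {\bf 6}, 222--236.

\item[\sc Keller, N. \& Klein, O. (2019).]
Biased halfspaces, noise sensitivity, and local Chernoff inequalities.
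{\it Discrete Analysis}; arXiv:1710.07429.

\item[\sc Kleitman, D.J. (1970).]
On a lemma of Littlewood and Offord on the distributions of linear
combinations of vectors. {\it Advances in Math.} {\bf 5}, 155--157.

\item[\sc Lewis, T. \& Thompson, J.W. (1981).]
Dispersive distributions, and the connection between dispersivity and strong
unimodality. {\it J.\ Appl.\ Probab.} {\bf 18}, 76--90.

\item[\sc Mattner, L. (2006).]
Lower bounds for tails of sums of independent symmetric random variables.
arXiv:math/0609200.

\item[\sc Nagaev, S.V. (2001).]
Lower bounds for probabilities of large deviations of sums of independent
random variables. {\it Theory Probab.\ Appl.} {\bf 46}, 728--735.

\item[\sc Nakajima, H. (2019).]
Isoperimetric inequality on a metric measure space and Lipschitz order with an
additive error. arXiv:1902.07424.

\item[\sc Pruss, A.R. (1997).]
Comparisons between tail probabilities of sums of independent symmetric random
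variables. {\it Ann.\ Inst.\ Henri Poincar\'e} {\bf 33}, 651--671.

\item[\sc R\"uschendorf, L. (2009).]
On the distributional transform, Sklar's theorem, and the empirical copula
process. {\it J.\ Statist.\ Plann.\ Inference} {\bf 139}, 3921--3927.

\item[\sc Shevtsova, I.G. (2010).]
An improvement of convergence rate estimates in the Lyapunov theorem.
{\it Doklady Math.} {\bf 82}, 862--864.

\item[\sc Yehuda, G. \& Yehudayoff, A. (2025).]
A LYM inequality for product measures. arXiv:2509.01160.

\item[\sc Yu, L. (2022).]
Exact exponents for concentration and isoperimetry in product Polish spaces.
arXiv:2205.07596.
\end{description}}
\end{document}
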